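# The Price of Feature Mixing in Dynamic Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-linear graph propagation that treats each feature separately can be maintained to error $\epsilon$ in amortized time $O(1/\epsilon)$ per edge update. A trained Graph Neural Network (GNN) also mixes its features through learned weights, and the cost of maintaining such a model was left open.

We show that, for contractive layers, one geometric parameter determines this cost. Consider the layers that contract in a given norm, and let $\nu$ be the largest dimension of a copy of $\ell_1$ in that norm, up to distortion $2$. If a node's representation may be computed on request in time $\epsilon^{-v}$, with $v\ge1$, then the optimal update time is $\epsilon^{-1+\Theta(\min\{1,\,v/\log(2\nu)\})}$. The lower bound is unconditional for algorithms that access the layer by evaluating it. Under the OMv conjecture it holds for all algorithms, already for one fixed ReLU network with a single mixing matrix. In the Euclidean norm, the exponent of $1/\epsilon$ therefore stays bounded away from $1$ at every width. In the maximum and $\ell_1$ norms it tends to $1$ as the width grows, whatever polynomial query time is allowed. The proof runs the sum-check protocol inside neighborhood averaging.

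## 1 Introduction

A GNN deployed on a changing graph must keep its node representations current. One approach stores all representations and repairs them after each change by pushing residuals [ACL06, ZLG16, ZWW+22]. Another computes a representation only when it is requested, by sampling the neighborhood of the node [SYK19]. The first pays at updates, the second at queries.

Banihashem, Hajiaghayi, JafariRaviz, Lattanzi and Mittal [BHJ+26] extended the first approach to non-linear fixed points. They obtain amortized update time $O(1/\epsilon)$ and show that this bound is tight for their algorithm. Their model acts on each feature separately, and they ask about a model in which a learned matrix mixes the features.

Their push argument adapts readily to any contractive layer. The harder question is whether pushing is the right method. Could some other algorithm, perhaps a randomized one that defers work to queries, be polynomially faster? And does mixing change the answer?

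**Our Contributions.** We answer both questions for every feature norm. Let $\dim_1X$ be the largest dimension of a copy of $\ell_1$, up to distortion $2$, in the feature space $X$. With query time $\epsilon^{-v}$ and $v\ge 1$, the optimal update time for the layers that contract in $X$ is $\epsilon^{-u}$, where

$$1-u=\Theta\!\left(\min\left\{1,\frac{v}{\log(2\dim_1X)}\right\}\right).$$

The hidden constants depend on neither the norm nor the width (Theorem 4.1). For $q$ features and query time $1/\epsilon$, this gives the following bounds.

| Norm in which the layer contracts | $\dim_1X$ | Optimal update time |
|---|---|---|
| Euclidean | at most $4$ | $\epsilon^{-1+\Omega(1)}$ |
| maximum | $\Theta(\log q)$ | $\epsilon^{-1+\Theta(1/\log\log q)}$ |
| $\ell_1$ | $q$ | $\epsilon^{-1+\Theta(1/\log q)}$ |

The lower bounds allow randomization, amortization and polynomial preprocessing. They are unconditional when the layer is a black box, and they follow from the OMv conjecture [HKNS15] for a fixed, known layer.

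The unmixed model of [BHJ+26] contracts in the maximum norm, yet our algorithm maintains it with update and query time $\epsilon^{-1+\Omega(1)}$ per feature. Mixing thus changes the complexity of the problem. For the $\ell_p$ norms with $1<p<\infty$, we also find the exact trade-off between updates and queries in the limit of strong contraction (Theorem 4.2).

**Our Techniques.** The obstacle to a lower bound is that averaging erases information. One flipped bit among $N$ neighbors moves their mean by $1/N$, and a contraction cannot restore the lost signal.

We avoid this loss by coding. Suppose that the $k$ children of a node hold a Reed–Solomon codeword, each child in its own coordinates. Two codewords differ in half of their positions, so the corresponding means are at constant $\ell_1$ distance. A contraction can then compute any function of the codeword while losing only a constant factor. The partial sums of the sum-check protocol form such codewords at every level of a $k$-ary tree. An exact inner product of length $N$ therefore loses a factor of only $N^{O(1/\log k)}$.

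This construction needs a large copy of $\ell_1$. When there is none, sample means concentrate at a polynomial rate. We then store a coarse solution and refine it at query time by multilevel sampling.

**Related Work.** The closest work is [BHJ+26], which builds on dynamic Personalized PageRank [ZLG16, ZWW+22]. Jayaram et al. [JŁM+24] prove lower bounds for maintaining PageRank explicitly. Our setting allows queries, so counting the entries that change does not give a lower bound. Systems for incremental inference with learned weights include [NAHS26, WLZ+26].

Several of our ingredients are known. Pushes were combined with sampling for linear PageRank in [LBG16], and stored activations serve as control variates in [CZS18]. Our estimator is a multilevel Picard scheme [GJW19, BJKK23]. The link between sampling, Rademacher type and copies of $\ell_1$ is classical [Pis73, Elt83, HH13]. Sum-check is due to [LFKN92]. It was applied to inner products in [AW09], and such protocols yield fine-grained hardness of approximation in [ARW17]. The query bound for summing a polynomial comes from [JKRS09, CFGS18]. Our contribution is to execute sum-check with one contractive layer on an undirected graph, and to show that this accounts for the complexity in every norm.

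**Relation to other GNN models.** We study fixed points of a learned contraction, as in [SGT+09, GCZ+20]. The fixed hard layer has the form $\phi(y)=\Theta_2\,\mathrm{ReLU}(\Theta_1y)$. In the notation of Section 2.1, its hidden vectors satisfy

$$h_i=\mathrm{ReLU}\Big(\alpha\,\Theta_1s_i+(1-\alpha)\,\Theta\sum_jw_{ij}h_j\Big),\qquad\Theta=\Theta_1\Theta_2 .$$

This is the ReLU model of [BHJ+26] with one mixing matrix added. The contraction hypothesis concerns $\phi$ as a whole, and we claim no bound on the norm of $\Theta$.

## 2 Dynamic Feature Mixing

### 2.1 Preliminaries

The graph has $n$ nodes and is undirected and unweighted. Every node carries a self-loop that is never deleted. We write $\mathcal N(i)$ for the neighbors of $i$, including $i$, and $d(i)=|\mathcal N(i)|$. As in [BHJ+26], we set $w_{ij}=d(i)^{-\beta}d(j)^{\beta-1}$ for $j\in\mathcal N(i)$, and $w_{ij}=0$ otherwise.

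Features lie in a normed space $X=(\mathbb R^q,\|\cdot\|)$. Given inputs $s_i\in X$ and a *layer* $\phi:X\to X$, the representations solve

$$z_i^*=\phi\Big(\alpha s_i+(1-\alpha)\sum_jw_{ij}z_j^*\Big).$$

We assume the following.

- The constants $\alpha\in(0,1)$ and $\beta\in[0,1]$ are rational.
- The layer is $K$-Lipschitz, with $0<K\le1$. We write $\gamma=K(1-\alpha)<1$.
- The data are normalized so that $\|\phi(0)\|\le1$ and $\|s_i\|\le1$.

We work with the scaled values $x_i=d(i)^{\beta-1}z_i$, and write $\bar x_i$ for the mean of $x$ over $\mathcal N(i)$. The equation becomes

$$x_i^*=T_i(\bar x_i^*),\qquad T_i(y)=d(i)^{\beta-1}\phi\big(\alpha s_i+(1-\alpha)d(i)^{1-\beta}y\big).\tag{1}$$

Each $T_i$ is $\gamma$-Lipschitz, so the solution exists and is unique.

An *update* inserts or deletes an edge. A *query* names a node $i$ and asks for $x_i^*$ within distance $\epsilon$. Equivalently, it asks for $z_i^*$ within $\epsilon\,d(i)^{1-\beta}$, which is the accuracy used in [BHJ+26].

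Let $u,v\ge0$ and $c\ge1$. An algorithm has *exponents* $(u,v)$ and *preprocessing exponent* $c$ if, on every fixed sequence of $k_1$ updates and $k_2$ queries, each answer is correct with probability at least $2/3$ and the expected total time is

$$O\big((n/\epsilon)^c+k_1\epsilon^{-u}+k_2\epsilon^{-v}\big).$$

Vector operations, evaluations of $\phi$, adjacency changes and draws of a random neighbor have unit cost. A *black-box algorithm for $X$* works for every layer satisfying the assumptions and accesses the layer only by evaluating it.

We say that $X$ *contains* $\ell_p^m$ if there are $e_1,\dots,e_m\in X$ such that

$$\tfrac12\|a\|_p\le\Big\|\sum_ia_ie_i\Big\|\le\|a\|_p\qquad\text{for all }a\in\mathbb R^m.$$

Then $\dim_1X$ is the largest $m$ for which $X$ contains $\ell_1^m$.

### 2.2 The State

For a tolerance $\delta>0$, we store vectors $x_i$ and their exact neighborhood means $\bar x_i$. The next lemma is the push argument of [BHJ+26] with norms in place of absolute values. The lemmas of this section are proved in Appendix A.

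**Lemma 2.1.** *The bound $\max_i\|x_i-x_i^*\|\le\delta$ can be maintained deterministically, with preprocessing time $O((1+1/\delta)\sum_id(i))$ and amortized update time $O(1+1/\delta)$. The constants depend only on $\gamma$.*

We will take $\delta$ much larger than $\epsilon$ and close the gap by sampling.

### 2.3 Sampling in the Feature Space

For a random vector $Y$, let $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$. Let $\tau_M$ be the least number such that, for all $y_1,\dots,y_M\in X$ and independent uniform signs $\sigma_i$,

$$\Big\|\frac1M\sum_i\sigma_iy_i\Big\|_{L^2}\le\tau_M\Big(\frac1M\sum_i\|y_i\|^2\Big)^{1/2}.$$

**Lemma 2.2.** *We have $\tau_{MM'}\le\tau_M\tau_{M'}$. If $Y_1,\dots,Y_M$ are independent copies of $Y$, then $\|\frac1M\sum_iY_i-\mathbb EY\|_{L^2}\le2\tau_M\|Y\|_{L^2}$.*

A constant gain at one sample size thus gives a polynomial rate. The following form of Elton's theorem [Elt83] says at which size the gain appears.

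**Lemma 2.3.** *If $M=10\dim_1X$, then $\tau_M\le1-10^{-4}$.*

### 2.4 Queries

Put $\lambda=\sqrt\gamma$, and fix an integer $M$ with

$$\tau_M\le\lambda(1-\lambda)/5.\tag{2}$$

Algorithm 1 starts from the stored mean and adds sampled corrections. It uses many samples for the cheap, large corrections and few for the expensive, small ones. Every call draws fresh randomness.

> **Algorithm 1.** Estimate$(i,t)$
>
> 1. If $t=0$, return $x_i$.
> 2. Set $y\leftarrow\bar x_i$.
> 3. For $j=1,\dots,t-1$, repeat $M^{t-j}$ times:
>    - draw $i'$ uniformly from $\mathcal N(i)$;
>    - set $y\leftarrow y+M^{-(t-j)}\big(\text{Estimate}(i',j)-\text{Estimate}(i',j-1)\big)$.
> 4. Return $T_i(y)$.

**Lemma 2.4.** *Estimate$(i,t)$ takes time $O((5M)^t)$, and its output $Z$ satisfies $\|Z-x_i^*\|_{L^2}\le\delta\lambda^t$.*

### 2.5 Time Analysis

**Theorem 2.5 (Upper bound).** *Let $M$ satisfy (2), and put $\theta=\ln(1/\lambda)/\ln(5M)$. For every $v\ge0$, there is a black-box algorithm for $X$ with exponents $(\max\{0,1-\theta v\},\,v)$ and preprocessing exponent $2$.*

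*Proof.* Take $t=\lfloor v\log_{5M}(1/\epsilon)\rfloor$ and $\delta=\epsilon\lambda^{-t}/2$. By Lemma 2.4 and Markov's inequality, a query takes time $O(\epsilon^{-v})$ and fails with probability at most $1/4$. Since $\lambda^t\le\epsilon^{\theta v}/\lambda$, Lemma 2.1 gives update time $O(1+\epsilon^{-1+\theta v})$. ∎

Queries do not alter the state, so the guarantee also holds for adaptively chosen operations. The proofs allow a different layer at each node. Taking $X=\mathbb R$ and $v=1/(1+\theta)$ therefore maintains the model of [BHJ+26] in time $O(\epsilon^{-1/(1+\theta)})$ per operation and per feature.

## 3 Lower Bounds

Fix $p\in[1,2]$ and a prime $k\ge5$, and suppose that $X$ contains $\ell_p^{6k^2}$. Let $\mathbb F$ be the field with $k$ elements, and fix $H\subset\mathbb F$ with $|H|=\lceil k/4\rceil$. Then $2(|H|-1)\le k/2$. Put

$$\zeta=\frac{\ln(4608/\gamma)}{\ln|H|}.$$

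The construction has three further parameters: an integer $1\le t\le k^2$, an alphabet $[L]=\{0,\dots,L-1\}$, and a table $\Gamma:[L]^{2t}\to\mathbb F$. The lemmas of this section are proved in Appendix B.

### 3.1 The Layer

After rescaling and a small perturbation, the basis of the copy of $\ell_p^{6k^2}$ is rational, and a vector with coefficients $a$ has norm between $\frac13\|a\|_p$ and $\|a\|_p$. We name some of the basis vectors:

- $w_j$, for $1\le j\le2t$;
- $e_{j,\sigma}$, for $j,\sigma\in\mathbb F$;
- a *flag* $f_\kappa$ for each *role* $\kappa$ in the table below.

These are $k^2+2k+4t+1\le6k^2$ vectors in total. A *message* is one of the vectors $e_{j,\sigma}$, or a vector $(\sigma/L)w_j$ with $\sigma\in[L]$. In particular, $0$ is a message.

A node with role $\kappa$ has degree $d_\kappa$. Its children hold a word $\omega$, their messages add up to $\mathrm{in}(\omega)$, and the node should output the message in the last column. We write $\Sigma\omega=\sum_{i\in H}\omega(i)$.

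| Role $\kappa$ | $d_\kappa$ | Words $\omega$ | $\mathrm{in}(\omega)$ | Output |
|---|---|---|---|---|
| relay $j$, $1\le j\le2t$ | $3$ | $[L]$ | $(\omega/L)w_j$ | $(\omega/L)w_j$ |
| leaf $j$, $j\in\mathbb F$ | $2t+2$ | $[L]^{2t}$ | $\sum_i(\omega_i/L)w_i$ | $e_{j,\Gamma(\omega)}$ |
| inner $j$, $j\in\mathbb F$ | $k+2$ | polynomials over $\mathbb F$ of degree at most $k/2$ | $\sum_{i\in\mathbb F}e_{i,\omega(i)}$ | $e_{j,\Sigma\omega}$ |
| root | $k+1$ | as for inner nodes | as for inner nodes | $e_{0,\Sigma\omega}$ |

Define

$$\Delta_0=\frac{1-\alpha}{72\,tL},\qquad\Delta_1=\frac{(1-\alpha)k^{1/p-1}}{72},$$

and choose rational *gains* $\mu_i\in[K\Delta_i/16,\,K\Delta_i/8]$. Relays and leaves have gain $\mu_\kappa=\mu_0$. Inner nodes and roots have gain $\mu_\kappa=\mu_1$.

In an undirected graph with self-loops, a node also receives weak messages from itself and from its parent. To allow for these, we associate with each pair $(\kappa,\omega)$ the finite set

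$$Y_{\kappa,\omega}=\Big\{f_\kappa+\frac{1-\alpha}{d_\kappa}\big(\mathrm{in}(\omega)+\mu_\kappa o+\mu_\kappa\mu'o'\big):\ o,o'\text{ messages},\ \mu'\in\{\mu_0,\mu_1\}\Big\}.$$

A *case* $C$ is either such a pair, with the gain and output given above, or an index $1\le j\le2t$, with $Y_C=\{w_j\}$, gain $\mu_0$ and output $w_j$. Writing $\mu_C$ for the gain and $o_C$ for the output, we want

$$\phi(y)=\mu_Co_C\qquad\text{for every case }C\text{ and every }y\in Y_C.\tag{3}$$

**Lemma 3.1.** *There is a $(K/2)$-Lipschitz map $g:X\to X$ that satisfies (3) and has $g(by)=|b|\,g(y)$ for all real $b$. The value $g(y)$ depends on at most one entry of $\Gamma$, and $y$ alone determines which entry.*

**Lemma 3.2.** *There are rational matrices $\Theta_1,\Theta_2$ such that $\phi(y)=\Theta_2\,\mathrm{ReLU}(\Theta_1y)$ is $K$-Lipschitz and satisfies (3).*

### 3.2 The Graph

Let $R,m\ge1$ and $N=|H|^m$. Take $R$ complete $k$-ary trees of depth $m$. In each tree, the nodes are named by the strings over $\mathbb F$ of length at most $m$. A non-root node whose name ends in $j$ has role inner $j$ or leaf $j$.

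Each leaf has $2t$ relays as its children, one of each relay role. The child of relay $j$ is a node called a *register*. For $j\le t$, this register is *private* to the leaf. For $j>t$, it is *shared* by the $R$ leaves with the same name.

Each register owns $L$ further nodes, its *switches*, numbered by $[L]$. The register *holds* $\sigma$ when it is adjacent to switch $\sigma$ and its other switches have only their self-loops. Two edge updates change the value held. The *label* of a leaf is $\Gamma$ applied to the values of its $2t$ registers.

**Lemma 3.3 (Sum-check by propagation).** *Let the layer be the map of Lemma 3.1 or of Lemma 3.2. There are inputs $s_i$ of norm at most $1$, independent of $\Gamma$ and of the register values, with the following property. Suppose that every register holds a value, and that the leaf labels of each tree $\rho$ are the values of a polynomial $P_\rho:\mathbb F^m\to\mathbb F$ of degree at most $k/2$ in each variable. Then the value of $x^*$ at the root of tree $\rho$ is*

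$$a_*\,e_{0,\Sigma_\rho},\qquad\text{where }\ \Sigma_\rho=\sum_{\xi\in H^m}P_\rho(\xi)\ \text{ and }\ a_*=\Omega\big(L^{-4}R^{-1}N^{-(1-1/p)-\zeta}\big).$$

*The number $a_*$ does not depend on $\Gamma$ or the register values, and the hidden constant depends only on $\alpha,K,k,t$.*

For $p=1$, the length of the sum costs only the factor $N^{-\zeta}$.

### 3.3 Hardness

In the *OMv problem*, a Boolean $S\times S$ matrix is given, and $S$ Boolean vectors arrive one at a time. Each Boolean matrix–vector product must be output before the next vector arrives. The OMv conjecture [HKNS15] states that no bounded-error randomized word-RAM algorithm solves this in time $S^{3-\Omega(1)}$.

**Theorem 3.4 (Lower bound).** *Suppose that $X$ contains $\ell_p^{6k^2}$. For $u,v\ge0$, put $\Phi=u+(1-1/p+2\zeta)v$.*

*(a) If $\Phi<1-4c(v+4)/k^2$, then no black-box algorithm for $X$ has exponents $(u,v)$ and preprocessing exponent $c$. This holds even if only evaluations of the layer are charged.*

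*(b) There is a fixed $K$-Lipschitz layer $\Theta_2\,\mathrm{ReLU}(\Theta_1y)$ with rational weights such that a word-RAM algorithm for this layer, with $\Phi<1$ and any preprocessing exponent, solves OMv in time $S^{3-\Omega(1)}$.*

*Proof.* Write $E=1/\epsilon$ and let $E\to\infty$. Choose $\eta>0$ so small that the relevant hypothesis still holds with $\Phi$ replaced by

$$\Phi'=u+\eta+(1-1/p+2\zeta)(v+\eta).$$

Set $m=\lceil(v+\eta)\log_{|H|}E\rceil$ and $R=\lceil E^{u+\eta}N^\zeta\rceil$. Then $N=\Theta(E^{v+\eta})$ and $k^m\le4^mN\le N^{1+\zeta}$.

A *round* resets the $tk^m$ shared registers and then queries the $R$ roots. Its amortized cost is

$$O(k^mE^u+RE^v)=O(RNE^{-\eta}).\tag{4}$$

By Lemma 3.3, $a_*=\Omega(L^{-4}E^{-\Phi'})$. In both parts, our choice of $L$ will give $\epsilon=o(a_*)$. Distinct sums give root values at distance at least $a_*/3$, so a correct answer at root $\rho$ reveals $\Sigma_\rho$.

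*(a)* Take $t=k^2$, $L=\lceil E^{c(v+4)/k^2}\rceil$ and the layer $g$ of Lemma 3.1. The hypothesis gives $\epsilon=o(a_*)$. For large $E$ it also gives $L,R\le E$ and $k^m\le E^{v+1}$. Hence $n=O(LRk^m)=O(E^{v+3})$, preprocessing costs $O(L^t)$, and $Rk^m\le L^t$.

Let the private registers of leaf $\xi$ of tree $\rho$ hold a distinct code for the pair $(\rho,\xi)$. For each $\rho$ and each $b\in[L]^t$, draw an independent uniform polynomial $P_{\rho,b}$ of degree at most $2(|H|-1)$ in each variable. Put $\Gamma(\mathrm{code}(\rho,\xi),b)=P_{\rho,b}(\xi)$, and set the unused entries to $0$. Run one round for each $b$, in which the shared registers of every leaf hold $b$.

The graph, the inputs and the operations do not depend on $\Gamma$. By Lemma 3.1, each evaluation of $g$ can be simulated by reading at most one value of one polynomial.

Fix the coins of the algorithm and its transcript up to its answer for $(\rho,b)$. Suppose that it has read fewer than $N$ values of $P_{\rho,b}$. The polynomials of degree below $|H|$ in each variable form a space of dimension $N$, so a nonzero one vanishes at all the points read. It is nonzero at some $\xi_0\in H^m$. Multiplying it by the Lagrange indicator of $\xi_0$ on $H^m$ gives a polynomial $P_0$ of allowed degree that vanishes at the points read and has nonzero sum over $H^m$. Adding multiples of $P_0$ to $P_{\rho,b}$ preserves the transcript. The required sum is therefore conditionally uniform in $\mathbb F$.

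It follows that at least $N$ values of each $P_{\rho,b}$ are read with probability at least $2/3-1/k\ge1/3$. The expected number of evaluations is thus at least $L^tRN/3$. By (4) it is $O(L^t+L^tRNE^{-\eta})$, a contradiction.

*(b)* Take $t=1$, $L=k$ and $\Gamma(\sigma,\sigma')=\sigma\sigma'$ in $\mathbb F$. The layer of Lemma 3.2 is then independent of $\epsilon$, $u$ and $v$. Given an OMv instance, put $E=\lceil S^\chi\rceil$ for a small constant $\chi>0$. Cut the matrix, padded with zeros, into $O(S^2/(RN))$ blocks of size $R\times N$, and build one graph for each block.

Identify $\mathbb F^N$ with the functions on $H^m$. Write $\tilde b$ for the extension of $b\in\mathbb F^N$ that has degree below $|H|$ in each variable. Interpolation along one axis at a time computes all its values in time $\tilde O(k^m)$. The private register of leaf $\xi$ of tree $\rho$ holds $\tilde A_\rho(\xi)$, where $A_\rho$ is row $\rho$ of the block.

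When a vector arrives, take its segment for the block and multiply the entries by independent uniform elements of $\mathbb F$. Call the result $b$. Run a round in which the shared register of the leaves named $\xi$ holds $\tilde b(\xi)$. The labels of tree $\rho$ are the values of $\tilde A_\rho\tilde b$, so $\Sigma_\rho=\langle A_\rho,b\rangle$. This is $0$ if the Boolean product is $0$, and uniform otherwise.

A nonzero sum is therefore reported with probability at most $1/3$ in the first case, and at least $\frac23(1-\frac1k)\ge\frac8{15}$ in the second. Running $O(\log S)$ independent copies determines all products with high probability.

The inputs $s_i$ can be rounded to $O(\log E)$ bits, because by (1) this moves $x^*$ by at most the rounding error divided by $1-\gamma$. Building and preprocessing one graph takes time $E^{O(1)}$, which is at most $\sqrt S$ for small $\chi$. By (4), the expected total time is $\tilde O(S^{5/2}+S^{3-\chi\eta})$. Stopping at ten times this bound gives a bounded-error algorithm. ∎

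## 4 The Optimal Exponent

The two bounds meet at the parameter $\dim_1X$.

**Theorem 4.1 (Every norm).** *Fix $\alpha,\beta,K$ and $c\ge2$. There are $c_1,c_2>0$ such that the following hold for every finite-dimensional normed space $X$, with $\Lambda=\ln(2\dim_1X)$.*

*(a) For every $v\ge0$, there is a black-box algorithm for $X$ with exponents $(\max\{0,1-c_1v/\Lambda\},\,v)$ and preprocessing exponent $2$.*

*(b) Every black-box algorithm for $X$ with exponents $(u,v)$ and preprocessing exponent $c$ has $u\ge1-c_2(1+v)/\Lambda$.*

*(c) Under the OMv conjecture, there is one $K$-Lipschitz layer $\Theta_2\,\mathrm{ReLU}(\Theta_1y)$ on $X$, with rational weights, for which every algorithm with polynomial preprocessing obeys the bound in (b).*

*Proof.* Let $\nu=\dim_1X$. By Lemmas 2.2 and 2.3, $M=(10\nu)^j$ satisfies (2) for some $j$ that depends only on $\gamma$. Then $\theta=\Omega(1/\Lambda)$, and Theorem 2.5 gives (a).

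If $\nu<150$, then (b) and (c) are trivial for $c_2\ge\ln300$. Otherwise, let $k\ge5$ be the largest prime with $6k^2\le\nu$. Bertrand's postulate gives $k=\Theta(\sqrt\nu)$, so both $\zeta$ and $1/k^2$ are $O(1/\Lambda)$. Apply Theorem 3.4 with $p=1$. ∎

To obtain the table in the introduction, note that $\nu=q$ for $\ell_1^q$. In any space, every signed sum of the $\nu$ basis vectors has norm at least $\nu/2$. The expected norm of a random signed sum is at most $\sqrt\nu$ in Euclidean space and at most $\sqrt{2\nu\ln(2q)}$ in $\ell_\infty^q$. This gives $\nu\le4$ and $\nu\le8\ln(2q)$, respectively. Conversely, the map $a\mapsto(\langle a,\sigma\rangle)_{\sigma\in\{\pm1\}^m}$ embeds $\ell_1^m$ isometrically in $\ell_\infty^{2^m}$.

**Theorem 4.2 (The $\ell_p$ trade-off).** *Let $1<p<\infty$, $\vartheta=1-1/\min\{p,2\}$ and $u,v\ge0$.*

*(a) Suppose that $u+\vartheta v<1$. For any fixed $\alpha,\beta,K,c$ and all large $q$, no black-box algorithm for $\ell_p^q$ has exponents $(u,v)$ and preprocessing exponent $c$. Under the OMv conjecture, no algorithm achieves these exponents for a certain fixed ReLU layer.*

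*(b) Suppose that $u+\vartheta v>1$. There is $\gamma_0=\gamma_0(p,u,v)>0$ such that the exponents $(u,v)$ are achievable for every $q$ whenever $\gamma\le\gamma_0$.*

*Proof.* Let $\bar p=\min\{p,2\}$. We use two standard facts [MS86]. First, for each $m$, the space $\ell_p^q$ contains $\ell_{\bar p}^m$ once $q$ is large. For $p>2$ this is Dvoretzky's theorem. Second, $\ell_p$ has type $\bar p$, meaning that $\|\sum_i\sigma_iy_i\|_{L^2}\le C_p(\sum_i\|y_i\|^{\bar p})^{1/\bar p}$.

Part (a) follows from the first fact and Theorem 3.4, with $k$ large. The second fact gives $\tau_M\le C_pM^{-\vartheta}$. So (2) holds with $M=\lceil(5C_p/(\lambda(1-\lambda)))^{1/\vartheta}\rceil$. For this choice, $\theta\to\vartheta$ as $\gamma\to0$, and Theorem 2.5 gives (b). ∎

## 5 Conclusion

For contractive GNNs with learned feature mixing, the exponent of $1/\epsilon$ can be bounded away from $1$ uniformly in the width exactly when the feature norms do not contain arbitrarily large copies of $\ell_1$. Our results have three limitations. First, they are asymptotic: the hard layers are very wide, and we have run no experiments. Second, for a fixed contraction factor we determine $1-u$ only up to a constant, and the Euclidean case with $\gamma$ close to $1$ deserves a sharper answer. Third, aggregation is by degree-normalized averaging, so attention is not covered.

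## A Omitted Proofs of Section 2

**Proof of Lemma 2.1.** Let $B=2/(1-\gamma)$. Since $\|T_i(y)\|\le2+\gamma\|y\|$, each $T_i$ preserves the ball of radius $B$, whatever the degree of $i$.

Start from $x=0$, and maintain the residuals $r_i=T_i(\bar x_i)-x_i$. Keep a list of the nodes with $\|r_i\|>(1-\gamma)\delta$. While the list is nonempty, *push* one of its nodes: set $x_i\leftarrow T_i(\bar x_i)$ and refresh the means and residuals in $\mathcal N(i)$. This costs $O(d(i))$ and keeps every $x_i$ in the ball. When the list is empty,

$$\max_i\|x_i-x_i^*\|\le(1-\gamma)\delta+\gamma\max_i\|x_i-x_i^*\|,$$

which gives the required accuracy.

Let $\Psi=\sum_id(i)\|r_i\|$. Initially $\Psi\le2\sum_id(i)$. A push at $i$ removes $r_i$ and then adds a residual of norm at most $\gamma\|r_i\|/d(j)$ at each $j\in\mathcal N(i)$. So it lowers $\Psi$ by at least $(1-\gamma)d(i)\|r_i\|\ge(1-\gamma)^2\delta\,d(i)$.

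An edge update leaves $x$ unchanged and alters the means and residuals only at its two endpoints, which takes constant time. Consider an endpoint whose degree goes from $d$ to $d'$. Its mean moves by at most $2B/d'$. For $\|y\|\le B$, its new map $T_i'$ satisfies

$$\|T_i'(y)-T_i(y)\|\le\big|(d/d')^{1-\beta}-1\big|\,\big(\|T_i(y)\|+\gamma\|y\|\big)\le2B/d'.$$

Its residual therefore moves by at most $4B/d'$. Since $\|r_i\|\le2B$, its term in $\Psi$ grows by at most $6B$. Thus an update adds at most $12B$ to $\Psi$. Charging the pushes to the decrease of $\Psi$ proves the lemma. ∎

**Proof of Lemma 2.2.** Split $MM'$ vectors into $M$ groups of size $M'$. Multiplying each group by one more independent sign does not change the distribution of the signed sum. Apply the definition of $\tau_M$ to the group means, conditionally on the inner signs, and then the definition of $\tau_{M'}$ within each group. This proves the first claim.

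For the second, take further independent copies $Y_i'$. By Jensen's inequality and the symmetry of $Y_i-Y_i'$,

$$\Big\|\frac1M\sum_iY_i-\mathbb EY\Big\|_{L^2}\le\Big\|\frac1M\sum_i\sigma_i(Y_i-Y_i')\Big\|_{L^2}\le\tau_M\|Y_1-Y_1'\|_{L^2}\le2\tau_M\|Y\|_{L^2}.\qquad∎$$

**Proof of Lemma 2.3.** Let $\nu=\dim_1X$ and $\eta=10^{-4}$, and suppose that $\tau_M>1-\eta$. Then there are vectors $y_i$ with $\frac1M\sum_i\|y_i\|^2=1$ for which $V(\sigma)=\|\frac1M\sum_i\sigma_iy_i\|$ has $\mathbb EV^2>1-2\eta$. Since $0\le V\le1$, we get $\mathbb E(1-V)<2\eta$. So at least $2^{M-1}$ sign patterns have $V(\sigma)\ge1-4\eta$.

For each such pattern, choose a functional $\psi_\sigma$ of norm $1$ that takes the value $V(\sigma)$ on the signed mean. Each of the sequences $a_i=\sigma_i\psi_\sigma(y_i)$ and $a_i=\|y_i\|$ has mean at least $1-4\eta$ and mean square at most $1$. Hence each has $\frac1M\sum_i(a_i-1)^2\le8\eta$. Outside a set of at most $144\eta M$ exceptional indices, we therefore have

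$$\sigma_i\psi_\sigma(y_i)\ge\tfrac23\qquad\text{and}\qquad\|y_i\|\le\tfrac43.$$

By the entropy bound on binomial sums, there are at most $2^{0.11M}$ possible exceptional sets. One of them is shared by at least $2^{0.89M-1}$ patterns. These have at least $2^{0.87M-1}$ distinct restrictions to its complement, and

$$2^{0.87M-1}>2^{0.47M}\ge\sum_{i\le\nu}\binom Mi.$$

By the Sauer–Shelah lemma, the restrictions realize every sign pattern on some set $I$ of $\nu+1$ non-exceptional indices. Given coefficients $(b_i)_{i\in I}$, choose $\sigma$ to match their signs and apply $\psi_\sigma$. This gives

$$\tfrac23\|b\|_1\le\Big\|\sum_{i\in I}b_iy_i\Big\|\le\tfrac43\|b\|_1.$$

After scaling by $3/4$, we see that $X$ contains $\ell_1^{\nu+1}$, a contradiction. ∎

**Proof of Lemma 2.4.** We use induction on $t$. The case $t=0$ is Lemma 2.1. For $t\ge1$, the expectation of the final vector $y$ telescopes to the expectation of Estimate$(i',t-1)$ at a uniform neighbor $i'$. Hence $\|\mathbb Ey-\bar x_i^*\|\le\delta\lambda^{t-1}$.

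A sampled difference at level $j$ compares two estimates of the same vector $x^*_{i'}$, so its $L^2$ norm is at most $2\delta\lambda^{j-1}$. By Lemma 2.2, the mean at level $j$ deviates from its expectation by at most $4\tau_M^{\,t-j}\delta\lambda^{j-1}$ in $L^2$. Put $\varrho=\tau_M/\lambda$, so that $\varrho\le(1-\lambda)/5$ by (2). Then

$$\|Z-x_i^*\|_{L^2}\le\gamma\,\delta\lambda^{t-1}\Big(1+\frac{4\varrho}{1-\varrho}\Big)\le\delta\lambda^t\cdot\lambda(2-\lambda)\le\delta\lambda^t.$$

The number of calls $C_t$ satisfies $C_0=1$ and $C_t\le1+\sum_{j=1}^{t-1}M^{t-j}(C_j+C_{j-1})$. By induction, $C_t\le1+\frac12(5M)^t\le(5M)^t$ for $t\ge1$. ∎

## B Omitted Proofs of Section 3

**Proof of Lemma 3.1.** Let $\Delta_C$ be $\Delta_0$ or $\Delta_1$, according to whether $C$ was assigned the gain $\mu_0$ or $\mu_1$. We first show that, for distinct cases $C$ and $C'$,

$$\|y-by'\|\ge\Delta_C\qquad\text{for all }y\in Y_C,\ y'\in Y_{C'},\ b\in\mathbb R.\tag{5}$$

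Write $|\cdot|_p$ for the $\ell_p$ norm of the coefficients in our basis. It suffices to prove $|y-by'|_p\ge3\Delta_C$. Every point of every set $Y_C$ has $|y|_p\le|y|_1\le2$. There are three possibilities.

- Suppose that $y$ has a flag that $y'$ lacks, or that $y$ and $y'$ are distinct vectors $w_j$. Then one coefficient of $y-by'$ equals $1$.
- Suppose that $y=w_j$ and $y'$ has a flag. Then $|y-by'|_p\ge\max\{|b|,1-2|b|\}\ge1/3$.
- Suppose that $y$ and $y'$ have the same flag $f_\kappa$ and different words. The flag coefficient and the triangle inequality give
$$|y-by'|_p\ge\max\big\{|1-b|,\ |y-y'|_p-2|1-b|\big\}\ge\tfrac13|y-y'|_p.$$

Only the last possibility needs more work. For relays and leaves, $|\mathrm{in}(\omega)-\mathrm{in}(\omega')|_p\ge1/L$ and $d_\kappa\le4t$. For inner nodes and roots, the two polynomials differ at $k/2$ or more points, and each such point contributes two coefficients $\pm1$. So $|\mathrm{in}(\omega)-\mathrm{in}(\omega')|_p\ge k^{1/p}$, and $d_\kappa\le2k$. In both situations, the weak messages change this difference by at most $4\mu_\kappa$, which is at most half of the stated bound. Hence $|y-y'|_p\ge9\Delta_C$, and (5) follows.

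Let $D_C(y)$ be the distance from $y$ to the union of the lines spanned by the points of $Y_C$, and put

$$G_C(y)=\max\Big\{0,\ \min_{C'\ne C}D_{C'}(y)-D_C(y)\Big\}.$$

Each $G_C$ is $2$-Lipschitz, and at most one of them is nonzero at any point. Let $\psi_C$ be the coefficient of the flag of $C$, or of $w_j$ when $Y_C=\{w_j\}$. By the Hahn–Banach theorem, it extends to a functional on $X$ of norm at most $3$. Define

$$g(y)=\sum_C\mu_C\min\Big\{|\psi_C(y)|,\ \frac{G_C(y)}{\Delta_C}\Big\}\,o_C.$$

For $y\in Y_C$, we have $\psi_C(y)=1$ and, by (5), $G_C(y)\ge\Delta_C$. This gives (3). Each summand is Lipschitz with constant $2\mu_C/\Delta_C\le K/4$, and at most two summands contribute to $g(y)-g(y')$. So $g$ is $(K/2)$-Lipschitz. The identity $g(by)=|b|g(y)$ holds for each summand.

Finally, $\Gamma$ enters only through the outputs $o_C$ of the leaf cases, each of which uses one entry. The sets $Y_C$, and hence the active case at $y$, do not depend on $\Gamma$. ∎

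**Proof of Lemma 3.2.** Since $|b|=\mathrm{ReLU}(b)+\mathrm{ReLU}(-b)$, it suffices to find a finite sum $\sum_ic_i|\langle a_i,y\rangle|$ with rational vectors $a_i,c_i$. We smooth $g$, discretize it, and then correct its values.

*Smoothing.* Let $g_1(y)$ be the average of $g(Oy)$ over rotations $O$, with respect to a smooth density supported near the identity. Then $g_1(by)=|b|g_1(y)$, and $g_1$ is smooth on the Euclidean unit sphere $\mathbb S$. If the support is small, then $g_1$ is $0.6K$-Lipschitz and as close to $g$ on $\mathbb S$ as we wish.

Every smooth even function on $\mathbb S$ has the form $y\mapsto\int_{\mathbb S}|\langle a,y\rangle|F(a)\,da$ with $F$ continuous [Sch14, Section 3.5]. Applying this to each coordinate represents $g_1$ in this form, with $F:\mathbb S\to\mathbb R^q$. By homogeneity, the representation holds on all of $\mathbb R^q$.

*Discretization.* Partition $\mathbb S$ into finitely many cells of diameter at most $\eta$. Choose a rational $a_i$ within $\eta$ of cell $i$. Choose a rational $c_i$ close to the integral of $F$ over that cell, so that these errors sum to at most $\eta$. Let $g_2(y)=\sum_ic_i|\langle a_i,y\rangle|$.

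For $y\in\mathbb S$ outside finitely many hyperplanes, the derivatives of $g_1$ and $g_2$ are

$$\int_{\mathbb S}\operatorname{sgn}\langle a,y\rangle\,F(a)a^{\mathsf T}\,da\qquad\text{and}\qquad\sum_i\operatorname{sgn}\langle a_i,y\rangle\,c_ia_i^{\mathsf T}.$$

For $a$ in cell $i$, the two signs agree unless $|\langle a,y\rangle|\le2\eta$. This band has measure $O(\eta)$, so the derivatives differ by $O(\eta)$, uniformly in $y$. By homogeneity, $g_2-g_1$ is $O(\eta)$-Lipschitz and vanishes at $0$. For small $\eta$, the map $g_2$ is therefore $0.7K$-Lipschitz and as close to $g$ on $\mathbb S$ as we wish.

*Correction.* From $\bigcup_CY_C$, keep one point on each line through the origin, and call these rational points $y_1,\dots,y_J$. For each $j$, choose a rational $a$ that is orthogonal to $y_j$ and to no other $y_i$. For small rational $b>0$, the function

$$|\langle a+by_j,y\rangle|+|\langle a-by_j,y\rangle|-2|\langle a,y\rangle|$$

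vanishes at every $y_i$ with $i\ne j$ and is positive at $y_j$. Scale it to a function $\pi_j$ with $\pi_j(y_j)=1$. These functions do not depend on $g_2$. Put

$$\phi=g_2+\sum_j\big(g(y_j)-g_2(y_j)\big)\pi_j.$$

This map has rational weights and agrees with $g$ on all the lines $\mathbb Ry_j$, so it satisfies (3). It is $K$-Lipschitz once $g_2$ is close enough to $g$. ∎

**Proof of Lemma 3.3.** Both layers are positively homogeneous. Thus (1) reads

$$x_i=\phi\big(\hat s_i+(1-\alpha)\bar x_i\big),\qquad\hat s_i=\alpha\,d(i)^{\beta-1}s_i.\tag{6}$$

We specify $\hat s$ and exhibit a solution, which by uniqueness is $x^*$. Detached switches are separate components and can be ignored. The degrees of attached switches and of all other nodes do not depend on the register values, so $\hat s$ determines fixed inputs $s$.

*Messages.* In tree $\rho$, give a node $\xi\in\mathbb F^i$ the partial sum

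$$V(\xi)=\sum_{\xi'\in H^{m-i}}P_\rho(\xi,\xi').$$

Its message is $e_{j,V(\xi)}$, where $j$ is the last symbol of $\xi$, or $0$ at the root. For $i<m$, the word $\sigma\mapsto V(\xi,\sigma)$ held by its children is a polynomial of degree at most $k/2$, and its sum over $H$ is $V(\xi)$. A register that holds $\sigma$ and serves relays of role $j$ has the message $(\sigma/L)w_j$, and so do those relays. Every node with a role thus has the message that the table in Section 3.1 prescribes for its children's word.

*Scales.* Let $a=\alpha(1-\alpha)\mu_0^2/(6kR)$. Give registers the scale $a$, relays the scale $\mu_0a$, and tree nodes at height $i$ the scale $\mu_1^i\mu_0^2a$, where leaves have height $0$. The proposed value of each of these nodes is its scale times its message.

*Nodes with a role.* Consider a node with role $\kappa$ whose children have scale $a'$ and hold the word $\omega$. Set $\hat s=a'f_\kappa$. Its own scale is $\mu_\kappa a'$. Its parent, if it has one, has scale $\mu_\kappa\mu'a'$ with $\mu'\in\{\mu_0,\mu_1\}$. The argument of $\phi$ in (6) therefore lies in $a'Y_{\kappa,\omega}$, and (3) returns the proposed value.

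*Registers and switches.* Consider a register with message $o$ and $D\le R$ relays. It has degree $D+2$. Set its input to $0$, and give its attached switch the value $a_1o$, where

$$a_1=a\Big(\frac{D+2}{(1-\alpha)\mu_0}-1-D\mu_0\Big)\in\Big[a,\ \frac{3Ra}{(1-\alpha)\mu_0}\Big].$$

The argument of $\phi$ at the register is then $(a/\mu_0)o$. Since $\phi(w_j)=\mu_0w_j$, its image is $ao$. For the switch, which has degree $2$, set

$$\hat s=\Big(\frac{a_1}{\mu_0}-\frac{(1-\alpha)(a_1+a)}2\Big)o.$$

The argument of $\phi$ there is $(a_1/\mu_0)o$, and its image is $a_1o$. The message $o$ is determined by the number of the switch, so this input is fixed in advance. This verifies (6).

*Bounds.* A switch has $\|s\|\le2a_1/(\alpha\mu_0)\le1$. A node with a role has $\|s\|\le\max\{2k,4t\}\,a/\alpha\le1$. The roots have scale $a_*=\mu_1^m\mu_0^2a$, and $\mu_0^2a=\Omega(L^{-4}R^{-1})$. Finally, $k^m\le4^mN$ gives

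$$\mu_1^m\ge\Big(\frac{\gamma}{1152}\Big)^m(4^mN)^{1/p-1}\ge\Big(\frac{\gamma}{4608}\Big)^mN^{1/p-1}=N^{-(1-1/p)-\zeta}.\qquad∎$$
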